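# Comparing Uniform Price and Discriminatory Auctions against Equilibrium Bidders: The Regret Ranking Reverses at $T=K^5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against symmetric unit-demand opponents, learning to bid has been found easier in uniform price auctions than in discriminatory auctions. That comparison allows the same opposing *bids* in both formats. We allow the same opposing *values*, and let the opponents bid the equilibrium of each format. With $K$ items, $2K$ opponents and bandit feedback, the minimax regret of the discriminatory auction over $T\ge K^5$ rounds is $\tilde\Theta(\sqrt K\,T^{3/5})$, with no regularity assumption on the values. The ranking of the formats then depends on the horizon. For $T=K^\tau$, the discriminatory auction has polynomially smaller minimax regret when $1\le\tau<5$, and the uniform auction does when $\tau>5$.

## 1 Introduction

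Treasuries and electricity markets trade identical items through uniform price or discriminatory auctions. The two formats share an allocation rule and differ in their payments. Potfer and Perchet (2025) proposed to compare them by the regret of a bidder who learns from its own outcomes. For symmetric unit-demand opponents, they report rates of $\sqrt T$ under uniform pricing and $T^{2/3}$ under discriminatory pricing.

Their opponents may have any bid distribution. This is natural in the uniform auction, where a unit-demand participant bids its value. In the discriminatory auction the same participant shades its bid, and many distributions cannot arise in equilibrium. We ask which format is easier to learn once the opponents adapt to the format.

### 1.1 Related Work

For arbitrary opposing bids, regret $\tilde{\mathcal O}(KT^{2/3})$ is achievable in the discriminatory auction (Galgana and Golrezaei, 2025). The uniform auction was studied by Brânzei et al. (2023) and by Potfer et al. (2024), who obtain $\tilde{\mathcal O}(K^{4/3}T^{2/3})$ and whose utility decomposition we use.

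The closest work is Section 5.3 of Potfer and Perchet (2025). We do not use their $\tilde{\mathcal O}(\sqrt T)$ bound. It is not explicit in $K$, and its proof needs the map between the CDFs of two order statistics to be Lipschitz, which fails in general by (4) below.

That equilibrium restricts the shape of bid distributions is a basic fact of auction econometrics (Guerre et al., 2000). For a learner who wants one item, the restriction is the analogue of Myerson regularity, under which pricing has regret $\tilde{\mathcal O}(\sqrt T)$ (Singla and Wang, 2023). The exponent $3/5$ is known for pricing with twice differentiable demand (Wang et al., 2021). Our utilities may have kinks and jumps at unknown prices.

### 1.2 Contribution

We prove the following bounds against equilibrium opponents.

| | Upper bound | Lower bound |
|---|---|---|
| Discriminatory | $\tilde{\mathcal O}(\sqrt K\,T^{3/5}+K^{3/4}\sqrt T)$, for $T\ge K$ | $\Omega(\sqrt K\,T^{3/5})$, for $T\ge K^5$ |
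| Uniform | $\tilde{\mathcal O}(K\sqrt T)$, for $T\ge K^2$ | $\Omega(\min\{K^{5/7}T^{4/7},K\sqrt T\})$, for $K\le T\le K^5$ |

The first row shows that the $T^{2/3}$ barrier disappears in equilibrium, while $\sqrt T$ remains out of reach even with two items. Together, the rows locate the reversal at $T=K^5$.

### 1.3 Technical novelty and Challenges

Equilibrium makes one transform of the bid CDF convex. It also compresses the high bids, so that only $\tilde{\mathcal O}(\sqrt K)$ items require learning. We exploit the convexity through multiscale confidence sets, in the spirit of Dümbgen (2003), and an eluder-type count (Russo and Van Roy, 2013).

The lower bounds hide one good price among many, following Kleinberg and Leighton (2003). Two difficulties arise here. Each perturbed instance must remain an equilibrium. The bidder can also test many prices at once by spreading its bids, so we must show that spreading costs more than it reveals.

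## 2 Models

**Repeated auction.** In each of $T$ rounds, $K\ge2$ items are sold. The bidder knows its marginal valuations $1\ge v_1\ge\dots\ge v_K\ge0$ and submits bids $1\ge b_1\ge\dots\ge b_K\ge0$. Let $\beta_1\ge\dots\ge\beta_K$ be the highest opposing bids, and set $b_{K+1}=\beta_{K+1}=0$.

**Allocation and pricing.** The bidder wins $x=\#\{i:b_i\ge\beta_{K+1-i}\}$ items. In the discriminatory auction it pays $b_i$ for item $i\le x$. In the uniform auction it pays $p=\max(b_{x+1},\beta_{K+1-x})$ per item. Its utility $u$ is $\sum_{i\le x}v_i$ minus its payment.

**Opposing bids.** In each round, $2K$ unit-demand opponents draw independent uniform ranks in $[0,1]$. Rank $q$ has value $V(q)$, where $V:[0,1]\to[0,1]$ is non-decreasing and unknown to the bidder. This covers every value distribution on $[0,1]$. Define
$$Z(q)=K-\#\{\text{opponents of rank above }q\},\qquad P_i(q)=\mathbb P(Z(q)\ge i).$$
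In the uniform auction, rank $q$ plays the dominant strategy $s(q)=V(q)$. In the discriminatory auction it bids
$$s(q)=\frac1{P_1(q)}\int_0^qV\,dP_1. \tag{1}$$
This is the standard symmetric equilibrium with $2K+1$ participants (Krishna, 2009): imitating rank $q'$ earns $\int_0^{q'}(V(q)-V)\,dP_1$, which is largest at $q'=q$. Thus the opponents regard the bidder as one of their own kind, and they do not react to its play.

Let $H$ be the CDF of one opposing bid. A bid $y$ on item $i$ wins with probability $Q_i(y)=P_i(H(y))$.

**Feedback and regret.** The bidder observes only its allocation and prices. Let $U(\mathbf b)$ be its expected utility, $U^\star=\sup U$ and $\Delta(\mathbf b)=U^\star-U(\mathbf b)$. The regret is $\mathbb E\sum_t\Delta(\mathbf b^t)$.

The *demand* is the number of positive valuations. We compare the formats for bidders who want at most half of the supply. Let $\mathcal R_d(K,T)$ and $\mathcal R_u(K,T)$ denote $\sup_v\inf_{\rm algorithm}\sup_V$ of the regret in the two formats, over valuations with demand at most $K/2$.

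**Notation.** We set $M=(KT)^3$ and $L=\log M$, and $\tilde{\mathcal O}$ hides powers of $L$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 Learning with bandit feedback

Complete proofs are in the appendix.

### 3.1 Discriminatory price auction

Here $U(\mathbf b)=\sum_i(v_i-b_i)Q_i(b_i)$. Define the decreasing function $g_i$ on $(0,1]$ by $g_i(P_i(q))=1/P_1(q)$, and let $r=\min(K,\lceil2\sqrt{KL}\rceil)$.

**Lemma 1.** *Under (1):*

*(i) The function $\psi=1/Q_1=g_i\circ Q_i$ is convex where it is finite.*

*(ii) If $i>r$ and $y\le s(1)-1/M$, then $Q_i(y)\le1/M$.*

Let $G=\{0,1/M,\dots,1\}$ and $\epsilon=\frac1{10}\max(T^{-2/5},\sqrt{r/T})$. A *bisection* of $G$ returns a price that passed a test and whose predecessor failed it, counting $1$ as passing and $-1/M$ as failing. Unspecified bids are $0$.

**Algorithm 1.**

1. *Top bid.* If $r=K$, set $\bar y=1$. Otherwise bisect $G$, bidding $(y,\dots,y)$ once per test and testing whether $x>r$. Let $\bar y$ be the result plus $1/M$, capped at $1$. The *safe bid* offers $\bar y$ for each item with $v_i>\bar y$. Let $u^\circ=\sum_i(v_i-\bar y)_+$. If $u^\circ\ge r$, play the safe bid until the end.
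2. *Floors.* For each $i\le r$, bisect $G$. Each test bids $y$ on the first $r$ items for $\lceil CL/\epsilon\rceil$ rounds, and passes if $x\ge i$ has frequency at least $3\epsilon$. Call the result $a_i$.
3. *Optimism.* In each remaining round, let $\mathcal F_i$ be the set of $f:G\cap[a_i,1]\to(0,1]$ such that $g_i\circ f$ is convex and, for every interval $J\subseteq[a_i,1]$,
$$\Big|\sqrt{\textstyle\sum\mathbf 1\{x^\tau\ge i\}}-\sqrt{\textstyle\sum f(b_i^\tau)}\Big|\le C\sqrt L .$$
The sums run over past rounds $\tau$ of this step with $b_i^\tau\in J$. Set $\bar Q_i(y)=\sup_{f\in\mathcal F_i}f(y)$ for $y\ge a_i$, and $\bar Q_i(y)=4\epsilon$ otherwise. Maximize $\sum_{i\le r}(v_i-b_i)\bar Q_i(b_i)$ over grid bids with $b_i\le v_i$. Play the maximizer if its value exceeds $u^\circ$, and the safe bid otherwise.

**Theorem 1.** *For $T\ge K$, all valuations and all $V$, Algorithm 1 has regret $\tilde{\mathcal O}(\sqrt K\,T^{3/5}+K^{3/4}\sqrt T)$.*

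*Proof sketch.* At accuracy $\eta$, the function $\psi$ has about $\eta^{-1/2}$ affine pieces. The algorithm does not know them, but it can be $\eta$-overoptimistic only about $\eta^{-2}$ times on each.

**Theorem 2.** *For every $K\ge2$ there are valuations with demand $\lceil\sqrt K\rceil$ such that, for $T\ge K^5$, every algorithm has regret $\Omega(\sqrt K\,T^{3/5})$ in the discriminatory auction for some $V$.*

*Proof idea.* We make the bidder indifferent among an interval of flat bids. The values that produce this indifference increase strictly. This slack allows bumps of width $w$ and height of order $w^2$ in the bid function.

### 3.2 Uniform price auction

The *curve* of a bid is $\Gamma(\mathbf b)=\{(i,y):b_{i+1}\le y\le b_i\}$. Let $X(i,y)=\mathbf 1\{\beta_{K+1-i}\le y\}$.

**Lemma 2.** *The feedback is equivalent to the restriction of $X$ to $\Gamma(\mathbf b)$. The events $\{X=1\}$ are nested along the curve, and*
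$$u=\sum_i(v_i-b_i)X(i,b_i)+\sum_i i\int_{b_{i+1}}^{b_i}X(i,y)\,dy. \tag{2}$$

**Theorem 3.** *For $T\ge K^2$, $\mathcal R_u(K,T)=\tilde{\mathcal O}(K\sqrt T)$.*

**Theorem 4.** *For $K$ large enough and $K\le T\le K^5$, $\mathcal R_u(K,T)=\Omega(\min\{K^{5/7}T^{4/7},K\sqrt T\})$.*

*Proof idea.* Truthful opponents can have many atoms in their bid distribution. Flat bids at these atoms act as separate arms, each with noise of order $\sqrt K$.

### 3.3 Regret separation

**Theorem 5.** *Fix $\tau\ge1$, and let $T=\lceil K^\tau\rceil$ with $K\to\infty$. The ratio $\mathcal R_d/\mathcal R_u$ tends to $0$ if $\tau<5$, and to $\infty$ if $\tau>5$, at a rate polynomial in $K$.*

*Proof.* For $1\le\tau<5$,
$$\max\{\tfrac12+\tfrac{3\tau}5,\ \tfrac34+\tfrac\tau2\}<\min\{\tfrac57+\tfrac{4\tau}7,\ 1+\tfrac\tau2\},$$
so Theorems 1 and 4 give the first claim. For $\tau>5$, Theorems 2 and 3 bound the ratio below by $(T/K^5)^{1/10}$, up to logarithms. ∎

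## 4 Conclusion

Against equilibrium opponents, uniform pricing is easier to learn in the worst case only over very long horizons. From $K$ rounds up to about $K^5$ rounds, discriminatory pricing is easier.

We have not determined $\mathcal R_d$ for $T\ll K^5$ or $\mathcal R_u$ for $T\ll K^4$, and we have not optimized running times. Opponents who also respond to the learner's bids remain to be studied.

# Appendix

## A General simplifications

Write $k=K+1-i$ and $\theta=\log\frac q{1-q}$, and use a dot for $d/d\theta$. Since $Z(q)+K$ is binomial with parameters $(2K,q)$,
$$\dot P_i=k\tbinom{2K}{k}q^{K+i}(1-q)^k=kq\,\mathbb P(Z=i-1)=(K+i)(1-q)\,\mathbb P(Z=i), \tag{3}$$
$$\dot P_i=\operatorname{Cov}(Z,\mathbf 1\{Z\ge i\}),\qquad \frac{\dot P_{i+1}}{\dot P_i}=\frac{K-i}{K+i}\,e^\theta. \tag{4}$$

As a function of $\theta$, $\dot P_i$ is the density of the log-ratio of independent Gamma variables with shapes $K+i$ and $k$. It is log-concave, with mode $\theta_i=\log\frac{K+i}k$ and variance at most $4/k$.

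We use two standard facts about a log-concave density $f$ with CDF $F$ and variance $\sigma^2$. First, $f\ge c\min(F,1-F)/\sigma$ (Bobkov, 1999). Second, its mass farther than $t\sigma$ from the mode is at most $Ce^{-ct}$.

Hoeffding's inequality bounds each tail of $Z(q)-\mathbb EZ(q)$ at $t$ by $e^{-t^2/K}$. The DKW inequality (Massart, 1990) gives $\mathbb P(\sup_q|Z(q)-\mathbb EZ(q)|>t)\le2e^{-t^2/K}$.

**Proof of Lemma 1.** Let $\Phi(w)=\int_0^wV\circ P_1^{-1}$. It is convex and 1-Lipschitz, and $s(q)=\Phi(w)/w$ at $w=P_1(q)$.

For $t\ge1$, we have $\psi(y)\le t$ if and only if $t\,\Phi(1/t)\le y$. The left side is convex in $t$, so the epigraph of $\psi$ is convex.

For (ii), we may assume $w=Q_1(y)>0$. Then $y\ge\Phi(w)\ge s(1)-(1-w)$, so $\mathbb P(Z(H(y))\le0)=1-w\ge1/M$. Hoeffding's inequality gives $\mathbb EZ(H(y))\le\sqrt{KL}$, and then $Q_i(y)\le1/M$. ∎

**Proof of Lemma 2.** On the curve, $X(i,y)=1$ exactly when $x>i$, or $x=i$ and $p\le y$. This gives the equivalence and the nesting. The right side of (2) then telescopes to $\sum_{i\le x}v_i-xp$. ∎

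## B Regret upper bounds

Failure events of probability $\tilde{\mathcal O}(1/M)$ contribute $\mathcal O(1)$ to the regret and are ignored.

### B.1 Proof of Theorem 1

**Steps 1 and 2.** Suppose $r<K$. By Lemma 1(ii), $s(1)\le\bar y\le s(1)+2/M$, so the safe bid earns at least $u^\circ$.

Consider a bid with $b_{r+1}>s(1)-1/M$. Each item is either bid above $s(1)-1/M$ or won with probability at most $1/M$. The bid therefore earns at most $u^\circ+3K/M$. For any other bid, the items $i>r$ contribute at most $K/M$.

Replacing $b_i$ by $\min(\lceil Mb_i\rceil,\lfloor Mv_i\rfloor)/M$ loses at most $1/M$ per item. Hence, also when $r=K$,
$$U^\star\le\max\Big\{u^\circ,\ \max_{\mathbf b}\sum_{i\le r}(v_i-b_i)Q_i(b_i)\Big\}+\mathcal O(K/M), \tag{5}$$
where $\mathbf b$ ranges over the grid bids of Step 3.

Step 1 costs $\mathcal O(KL)$, and if $u^\circ\ge r$ we are done. Otherwise $U^\star=\mathcal O(r)$, so Step 2 costs $\tilde{\mathcal O}(r^2/\epsilon)$. By Chernoff's bound, $Q_i(a_i)\ge2\epsilon$, and $Q_i\le4\epsilon$ at grid prices below $a_i$.

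**Step 3.** Freedman's inequality and a union bound give $|\sum\mathbf 1\{x^\tau\ge i\}-\sum Q_i(b_i^\tau)|\le C\sqrt{L\sum Q_i(b_i^\tau)}+CL$ for all items, intervals and times. With Lemma 1(i), this shows that $Q_i\in\mathcal F_i$ throughout.

By (5), up to $\mathcal O(K/M)$, a safe round has no regret and any other round has regret at most $\sum_{i\le r}(\bar Q_i-Q_i)(b_i)$.

**Lemma 3.** *For $i\le r$ and $\eta\in[\epsilon,1]$, at most $\tilde{\mathcal O}(\eta^{-5/2}+1/\epsilon)$ rounds of Step 3 have $b_i\ge a_i$ and $(\bar Q_i-Q_i)(b_i)>\eta$.*

Integrating over $\eta$, Step 3 costs $\tilde{\mathcal O}(r\epsilon T+r\epsilon^{-3/2})$. With our choice of $\epsilon$, the total is $\tilde{\mathcal O}(rT^{3/5}+r^{3/2}\sqrt T+K)$, which proves the theorem. ∎

**Proof of Lemma 3.** Call these rounds *bad*. In a bad round, $Q_i(b_i)\in[2\epsilon,1-\eta]$.

*The function $g_i$ is locally almost linear.* By (4), $|g_i'|$ at $p=P_i(q)$ is proportional to $e^{-(i-1)\theta}P_1^{-2}$. Since $\dot P_i/\dot P_1$ is non-decreasing, $\dot P_1/P_1\le\dot P_i/P_i$. Log-concavity gives $\dot P_i\ge c\sqrt k\min(p,1-p)$. Also $(i-1)/\sqrt k=\mathcal O(L)$, because either $r\le K/2$ or $K=\mathcal O(L)$. Therefore
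$$\Big|\frac d{dp}\log|g_i'(p)|\Big|=\frac{i-1+2\dot P_1/P_1}{\dot P_i}\le\frac\Lambda{\min(p,1-p)},\qquad\Lambda=CL.$$

Cover $[2\epsilon,1-\eta]$ by $\mathcal O(L^2)$ strips $[p,p+h]$, with $p$ in that range and $h=\min(p,1-p)/(8\Lambda)$. Fix a strip. On $[p-h,p+2h]$ we have $|g_i'|\in[D,2D]$ for some $D>0$. Put $\delta=\min(\eta,h)/10$.

*Affine pieces.* On the grid prices where $Q_i$ lies in the strip, $\psi$ is convex and non-increasing, and it varies by at most $2Dh$. Let $\rho=\sqrt{\delta/(8h)}$. Start a new piece whenever $\psi$ has fallen by $2Dh\rho$. Do so also whenever its grid decrement, floored at $D\delta/(4M)$, has fallen by a factor $1+\rho$.

This gives $\mathcal O(L/\rho)$ pieces. On each, $\psi$ is within $2Dh\rho^2+D\delta/2\le D\delta$ of an affine function $\ell$, whose slope is given by the smallest decrement.

*Bad rounds in one piece.* Consider a bad round $t$ whose bid $y_t$ lies in the piece. Choose $f\in\mathcal F_i$ with $f(y_t)>Q_i(y_t)+\eta$. The function $\chi_t=(\ell-g_i\circ f)/D$ is concave, and:

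- $\chi_t(y_t)\ge9\delta$;
- $f>Q_i+\delta$ wherever $\chi_t>3\delta$;
- $f<Q_i-\delta$ wherever $\chi_t<-3\delta$.

The last two sets form at most three intervals. Both $f$ and $Q_i$ pass the test on these intervals, and $Q_i\le2p$ there. So each interval contains at most $n_0=\lceil CLp/\delta^2\rceil$ earlier bids.

We can thus colour the bad rounds greedily with $3n_0+1$ colours, so that $|\chi_t(y_\tau)|\le3\delta$ whenever $\tau<t$ have the same colour. Bids of one colour are distinct. If three of them, in time order, form a monotone sequence $y,y',y''$, concavity forces $|y''-y'|\ge|y'-y|$.

Along a monotone subsequence, the distance from the first term therefore at least doubles at each step, so its length is $\mathcal O(L)$. By the Erdős–Szekeres theorem, each colour has $\mathcal O(L^2)$ rounds.

*Summing.* The strip has $\tilde{\mathcal O}(\sqrt{h/\delta}\cdot p/\delta^2)$ bad rounds. We have $h\le p$, and $\delta\ge c\min(\eta,p)/\Lambda$ because $1-p\ge\eta$. The count is therefore $\tilde{\mathcal O}(\eta^{-5/2}+1/p)$, and $p\ge2\epsilon$. ∎

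### B.2 Proof of Theorem 3

Add the valuations to $G$, and let $\mathcal B$ be the set of grid bids with $b_i\le v_i$. Lowering bids to the valuations never hurts. Rounding our bids or the opposing bids up to $G$ raises the price by at most $1/M$. At total cost $\mathcal O(1)$, we therefore compete with $\mathcal B$ and assume that $H$ is supported on $G$.

A *model* is a non-decreasing $F:G\to[0,1]$, viewed as a step function. By (2), its utility is
$$U_F(\mathbf b)=\sum_{(i,y)\in\Gamma(\mathbf b),\ y\in G}\omega_{\mathbf b}(i,y)\,P_i(F(y)).$$
The weights consist of $v_i-b_i$ at $(i,b_i)$, plus at most $K/M$ per price. They are non-negative, sum to at most $K$, and vanish for $i>K/2$. We only consider $i\le K/2$, where the modes $\theta_i$ have spacing of order $1/K$.

**Blocks.** Split the items into blocks $I$ of $\lceil c\sqrt K/L\rceil$ consecutive indices. The *window* of $I$ is the set of $q$ with $|\theta-\theta_{\min I}|\le CL/\sqrt K$. For $C$ large, each $\dot P_i$ with $i\in I$ has mass at most $1/M$ outside it. For $c$ small, (4) shows that these densities agree within a factor $2$ inside it.

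Let $\mathsf h_i(q,q')$ be the distance between the vectors $(\sqrt{P_i},\sqrt{1-P_i})$ at $q$ and at $q'$. Restricting the densities to the window and using $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$ gives
$$\mathsf h_i\le C\,\mathsf h_{i'}+C/\sqrt M\qquad(i,i'\in I). \tag{6}$$

**Bands.** Suppose a bid is played $n$ times. By Lemma 2 and Chernoff's bound, each $(i,y)$ on its curve yields a confidence interval for $H(y)$ of $\mathsf h_i$-diameter $C\sqrt{L/n}$. Intersecting all such intervals and using monotonicity gives a shrinking band of models $\underline H\le H\le\bar H$.

We begin by bidding $1$ on the first $i$ items for $\lceil CL\rceil$ rounds, for each $i$. This costs $\tilde{\mathcal O}(K^2)$. Afterwards there is no price at which the band contains a whole window.

Call $(i,y)$ *open* if the band at $y$ meets the window of the block of $i$. At other points, $P_i(\bar H(y))-P_i(\underline H(y))\le1/M$.

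If $(i,y)$ and $(i',y')$ are open, with $i\le i'$ and $y\ge y'$, then $i'-i=\mathcal O(L\sqrt K)$. Otherwise the band at $y'$ would contain an intermediate window. Hence each price, and each curve, has open points in only $\mathcal O(L^2)$ blocks.

**Exploring without loss.** For a block $I$, let $F$ be the model obtained by clipping the centre of its window to the band. At prices open for $I$, $F$ lies in the window. Split these prices into $\mathcal O(L\sqrt K)$ intervals $J$, on each of which the log-odds of $F$ vary by at most $1/K$.

By (2), $U_F(\mathbf b)=\sum_l\varphi_l(b_l)$ is separable. By (3), along the graph of $F$ with its jumps filled in,
$$d\varphi_l=\pi_l\,\big[(K+1-l)\,q\,(v_l-y)\,d\theta-(l-1)\,dy\big],\qquad\pi_l=\mathbb P(Z(q)=l-1).$$
On $J$, the ratio $\pi_l/\pi_{l+1}\propto e^{-\theta}$ varies by a factor at most $e^{1/K}\le\frac{K+1-l}{K-l}$. Take $y'<y\le v_{l+1}$ in $J$. Comparing the positive and negative terms separately shows that $\varphi_{l+1}(y)\ge\varphi_{l+1}(y')$ implies $\varphi_l(y)\ge\varphi_l(y')$.

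Let $y_l^\star$ be the largest maximizer of $\varphi_l$ on $J\cap[0,v_l]$, or $v_l$ if this set is empty. The implication shows that $y_l^\star$ is non-increasing in $l$.

Given $\mathbf b\in\mathcal B$ and $(i,y)\in\Gamma(\mathbf b)\cap(I\times J)$, define the *stretched* bid
$$b_l'=\max(b_l,y_l^\star)\ \ (l\le i),\qquad b_l'=\min(b_l,y_l^\star)\ \ (l>i).$$
It belongs to $\mathcal B$. Only coordinates in $J$ change, so $U_F(\mathbf b')\ge U_F(\mathbf b)$. Its curve passes through every price between $y$ and $y^\star_{\min I}$ at some index in $I$.

**Variance.** Let $\nu=Q_i(y)(1-Q_i(y))$. By the nesting in Lemma 2, $\sum\omega_{\mathbf b}\nu=\mathbb E(u-u')_+$, where $u'$ is an independent copy of $u$.

By DKW, outside probability $2/M$, an outcome $(x,p)$ with $x\ge1$ satisfies $\mathbb EZ(H(p))\ge x-\sqrt{KL}$. A bid of $p$ on the first $\lfloor x-2\sqrt{KL}\rfloor_+$ items would win them all with probability at least $1-1/M$. So $u\le U^\star+C\sqrt{KL}$ outside probability $2/M$, and
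$$\textstyle\sum\omega_{\mathbf b}\nu\le\Delta(\mathbf b)+C\sqrt{KL}. \tag{7}$$

**Phases.** We run phases with $\delta=K,K/2,\dots$, while $\delta>K/\sqrt T$. Each starts with the invariant
$$U_{\bar H}(\mathbf b)-U_{\underline H}(\mathbf b)\le\max(\delta,\Delta(\mathbf b)/4)\qquad(\mathbf b\in\mathcal B),$$
which is trivial for $\delta=K$. It implies that the gap $\Delta_F$ of any model in the band satisfies $|\Delta_F-\Delta|\le2\delta+\Delta/4$.

Call $\mathbf b$ *active* if $\Delta_{\bar H}(\mathbf b)\le7\delta$. Every bid with $\Delta\le4\delta$ is active. Active bids and their stretched versions have $\Delta=\mathcal O(\delta)$.

Give each rectangle $R=I\times J$ the weight $w_R=1+K\,\#J/M$. Among the points of $R$ on active curves, if any, take one of lowest and one of highest price. Play a stretched active bid for each, $\lceil nw_R\rceil$ times. These two curves cover all prices in between. By (6), every point of $R$ on an active curve then has $\mathsf h_i$-diameter at most $C\sqrt{L/(nw_R)}+C/\sqrt M$.

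The count of open blocks gives
$$\sum_Rw_R=\tilde{\mathcal O}(K),\qquad\sum_R\omega_{\mathbf b}(R)/w_R=\tilde{\mathcal O}(\sqrt K).$$
The second bound uses $\omega_{\mathbf b}(R)\le w_R+\#\{i\in I:b_i\in J\}$.

An $\mathsf h_i$-diameter $\eta$ determines $Q_i(y)$ to within $C(\eta\sqrt\nu+\eta^2)$. By Cauchy–Schwarz and (7), every active bid now satisfies
$$U_{\bar H}-U_{\underline H}\le\tilde{\mathcal O}\Big(\sqrt{(\delta+\sqrt K)\sqrt K/n}+\sqrt K/n\Big)+\mathcal O(K/\sqrt M).$$
Some $n=\tilde{\mathcal O}(1+K/\delta^2)$ makes this at most $\delta/2$. Inactive bids have $\Delta>4\delta$, so the invariant passes to the next phase.

A phase costs $\tilde{\mathcal O}(K\delta+K^2/\delta)$. After the last one, we commit to a maximizer of $U_{\bar H}$, whose gap is $\mathcal O(K/\sqrt T)$. The total is $\tilde{\mathcal O}(K^2+K\sqrt T)$. ∎

## C Regret lower bounds

Both proofs use the following form of the usual change of measure. Consider instances $0,\dots,m$ with utilities $U_j$, and let $\Delta$ be the gap in instance $0$. Let $I_j(\mathbf b)=\mathrm{KL}(\mathbb P_0\Vert\mathbb P_j)$ for one round of feedback from $\mathbf b$.

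**Lemma 4.** *Suppose that, for some $\gamma>0$:*

*(a) $U_j^\star\ge U_0^\star+2\gamma$ for all $j\ge1$;*

*(b) $\sum_j(U_j(\mathbf b)-U_0(\mathbf b))_+\le m\gamma/8$ whenever $\Delta(\mathbf b)\le\gamma$;*

*(c) $\sum_jI_j(\mathbf b)\le\frac m{16T}(1+\Delta(\mathbf b)/\gamma)$ for all $\mathbf b$.*

*Then every algorithm has regret at least $\gamma T/8$ on some instance.*

*Proof.* Assume that the regret on instance $0$ is below $\gamma T/8$. Let $f_j$ be the fraction of rounds whose bid is $\gamma$-optimal for instance $j$. By (a), such a bid has $U_j-U_0\ge\gamma$. By (b) and Markov's inequality, $\frac1m\sum_j\mathbb E_0f_j\le1/4$.

By (c), the chain rule and Pinsker's inequality, the laws of the history under $0$ and $j$ have average total variation distance at most $1/4$. So $\mathbb E_jf_j\le1/2$ for some $j$, and the regret there is at least $\gamma T/2$. ∎

### C.1 Proof of Theorem 2

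**Estimates.** Let $d=\lceil\sqrt K\rceil$. We index ranks by their *position* $z=\sqrt K\,\theta$, and primes denote $d/dz$. By (3) and Stirling's formula, for $i\le\min(d+1,K)$,
$$P_i'=\kappa_i\,q\,e^{(i-1)\theta}\cosh(\theta/2)^{-2K},\qquad c\le\kappa_i\le C.$$
For fixed $z\ge0$, $\cosh(\theta/2)^{2K}$ increases with $K$, so it lies between $e^{\sqrt2z}/16$ and $e^{z^2/4}$. Thus $P_i'\ge ce^{-z^2/4}$. For $i\le d$, also $P_i'\le Ce^{-(\sqrt2-1)z}$.

Fix a large absolute constant $z_0$. On $[z_0,z_0+2]$, for $i\le d$, and using (4) for the last bound when $i<d$,
$$\tfrac12\le P_i\le1-c,\qquad c\le P_i'\le\tfrac1{100},\qquad1+\tfrac1d\le\frac{P_{i+1}'}{P_i'}\le1+\tfrac Cd. \tag{8}$$
The formula also bounds $P_i''$ there, uniformly in $K$.

**The base instance.** The first $d$ items have valuation $v$, a small absolute constant, and the others have valuation $0$. Put
$$A=\frac1d\sum_{i\le d}P_i,\quad\rho=\frac{A'}{P_1'},\quad\lambda=\frac{vA(z_0)}2,\quad\sigma=v-\frac\lambda A,\quad V^\flat=\sigma+\sigma'\frac{P_1}{P_1'}.$$
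By (4), $\rho'/\rho$ is an average of the numbers $(i-1)/\sqrt K$ with weights $P_i'$. These weights increase with $i$, so $\rho'/\rho\ge\frac{d-1}{2\sqrt K}\ge\frac14$. Hence, on $[z_0,z_0+2]$,
$$(V^\flat)'=\frac{\lambda\rho P_1}{A^2}\Big(\frac{\rho'}\rho+\frac{2P_1'}{P_1}-\frac{2A'}A\Big)\ge cv,\qquad\frac v2\le V^\flat\le Cv. \tag{9}$$

Let $V$ equal $v/2$ below $z_0$, $V^\flat$ on $[z_0,z_0+1]$, and $1$ above. By (1), $s=v/2$ below $z_0$ and $s=\sigma$ on $[z_0,z_0+1]$. On $[z_0+1,z_0+2]$ we have $(s-\sigma)P_1=\int_{z_0+1}^z(1-V^\flat)P_1'$. Fix $v$ so small that $V^\flat\le1/2$ and $s(z_0+2)\ge v$. Then $V$ is non-decreasing, and $s\ge\sigma$ on $[z_0,z_0+2]$.

**The cost of spreading.** Given $\mathbf b$, clip $b_1,\dots,b_d$ to $[v/2,s(z_0+2)]$. Let $z_1\ge\dots\ge z_d$ be the corresponding positions in $[z_0,z_0+2]$. Call $\mathbf b$ *regular* if no clipping occurs and $b_{d+1}<v/2$.

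Item $i\le d$ contributes at most $(\lambda P_i/A)(z_i)$, a quantity which is at least $c$. If it was clipped, it contributes at most $0$. The other items contribute at most $0$ in total, and at most $-c$ if $b_{d+1}\ge v/2$.

Let $B_l=\lambda\sum_{i\le l}P_i/A$. Summation by parts gives
$$\sum_{i\le d}\frac{\lambda P_i}A(z_i)=d\lambda+\sum_{l<d}\big[B_l(z_l)-B_l(z_{l+1})\big].$$
By (8), for $1\le l<d$,
$$B_l'=\frac\lambda{dA^2}\sum_{i\le l<i'\le d}(P_i'P_{i'}-P_iP_{i'}')\le-\frac c{d^2}\sum_{i\le l<i'\le d}(i'-i)=-\frac{c\,l(d-l)}{2d}\le-\frac c4.$$
Flat bids on the first $d$ items at positions in $[z_0,z_0+1]$ earn $d\lambda$. So $U_0^\star=d\lambda$, and
$$\Delta(\mathbf b)\ge c(z_1-z_d)\ \text{ if $\mathbf b$ is regular},\qquad\Delta(\mathbf b)\ge c\ \text{ otherwise}. \tag{10}$$

**Perturbations.** Let $m=\lceil C_1T^{1/5}\rceil$ and $w=1/m$, with $C_1$ large. Since $T\ge K^5$, we have $Kw\le1$. Split $[z_0,z_0+1]$ into $m$ equal intervals $J_j$. Let $h_j\ge0$ be a smooth bump inside $J_j$, of height $c_0w^2$, with $|h_j'|\le Cc_0w$ and $|h_j''|\le Cc_0$.

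Instance $j$ has values $V_j=V-h_j-h_j'P_1/P_1'$. By (9), $V_j$ is non-decreasing for a small absolute $c_0$. By (1), its equilibrium bid function is $s-h_j$.

On $J_j$ we have $s'\ge c$ and $|s''|\le C$. So a price at position $z$ moves to position $z+\tilde h_j(z)$, where $\tilde h_j$ is supported on $J_j$, $0\le\tilde h_j\le Cw^2$ and $|\tilde h_j'|\le Cw$.

The flat bid at the top of the bump gives (a), with $\gamma=c_0dw^2/4$. Each item $i\le d$ gains at most $Cw^2$, in at most one instance, and the other items cannot gain. This gives (b) for $C_1$ large.

**Information.** The feedback is determined by $x$. Let $e_{ij}=\mathbb P_j(x\ge i)-\mathbb P_0(x\ge i)$. For each $i$, it is non-zero for at most one $j$. Bounding KL by $\chi^2$,
$$I_j\le\sum_{i=0}^K\frac{(e_{ij}-e_{i+1,j})^2}{\mathbb P_j(x=i)}.$$
For $l\in\{i-1,i\}$, the event $Z(H(b_i))=l$ implies $x=l$. So (3) gives, in every instance,
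$$\mathbb P(x=l)\ge cP_i'/\sqrt K, \tag{11}$$
with $P_i'$ evaluated at the position of $b_i$.

*Arbitrary bids.* For every $i\le K$, $|(\log P_i')'|\le2\sqrt K$. So $P_i'$ changes by a bounded factor over a distance $Cw^2$. By (11),
$$e_{ij}\le Cw^2\sqrt K\min\{\mathbb P_0(x=l),\mathbb P_j(x=l)\}\qquad(l=i-1,i).$$
Hence $\sum_jI_j\le CKw^4$.

*Regular bids.* Here $x\le d$. By (8) and (11), the outcomes $0$ and $d$ have probability at least $c$, and those in between at least $c/d$.

For $1\le i\le d$, write $e_{ij}=E_{ij}(z_i)$, where $E_{ij}(z)=\int_z^{z+\tilde h_j(z)}P_i'$. We have $|E_{ij}|\le Cw^2$, $|E_{ij}'|\le Cw$ and $|E_{ij}-E_{i+1,j}|\le Cw^2/d$. For $0<i<d$, it follows that
$$(e_{ij}-e_{i+1,j})^2\le Cw^4/d^2+Cw^3(z_i-z_{i+1}).$$
The left side is non-zero for at most two $j$. So $\sum_jI_j\le Cw^4+Cdw^3(z_1-z_d)$.

By (10) and $Kw\le1$, every bid therefore satisfies
$$\sum_jI_j\le Cw^4+Cdw^3\Delta\le Cw^4(1+\Delta/\gamma).$$
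This gives (c) for $C_1$ large. Lemma 4 yields regret $\Omega(dw^2T)=\Omega(\sqrt K\,T^{3/5})$. ∎

### C.2 Proof of Theorem 4

We call a term *negligible* if it is $\mathcal O(K^{-100})$, and we omit such terms. They are harmless because $T\le K^5$ and $\gamma\ge K^{-2}$ below.

**The hard instance.** With $C_1$ large and $c_1$ small, set
$$a=C_1\max\{1,(K^4/T)^{1/7}\},\qquad\gamma=c_1K/\sqrt{aT},\qquad m=\lfloor K/(8a)\rfloor-1.$$
Then $a=\mathcal O(K^{3/7})$, $\gamma K/a^3\le c_1$ and $\gamma=o(a)$.

For $0\le j\le m+1$, let $\mu_j=K/8+ja\le K/4$ and $y_j=1-\mu_0/\mu_j\le1/2$. Values are supported on $\{y_0,\dots,y_{m+1},1\}$. In instance $0$, their masses are such that $Z_j=Z(H(y_j))$ has mean $\mu_j$. Instance $j\in\{1,\dots,m\}$ moves mass from $y_{j+1}$ to $y_j$, raising this mean by $5\gamma$.

We first take $v_i=1$ for all $i$. Rounding each bid down to $\{y_0,\dots,y_{m+1}\}$ does not lower the utility. By Lemma 2, it also loses no information. We therefore consider only rounded bids.

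Such bids win more than $K/2$ items with negligible probability. Setting $v_i=0$ for $i>K/2$ thus lowers $U^\star$ negligibly and raises no utility. So the bound will transfer to demand at most $K/2$.

Call $(i,j)$ *typical* if $|i-\mu_j|\le K^{0.55}$. For a typical pair, the probabilities $\mathbb P(Z(q)=l)$ with $|l-i|\le a$ and $|\mathbb EZ(q)-\mu_j|\le2a$ agree up to a factor $1+o(1)$. Indeed, their logarithms vary at rate $\mathcal O(K^{-0.45})$ in $l$ and in $\mathbb EZ(q)$. For other pairs, these probabilities are negligible. By (3), the derivative of $P_i$ with respect to $\mathbb EZ(q)$ is of order $\mathbb P(Z(q)=i)$.

**The cost of spreading.** Let $n_j=\#\{i:b_i>y_j\}$ and $n_{-1}=K$. Summing (2) by parts, and omitting the event $Z_0<0$, gives $U_0(\mathbf b)=\mu_0-\sum_{j=0}^mD_j(n_j)$, where
$$D_j(n)=(1-y_{j+1})\,\mathbb E[(Z_{j+1}-n)_+;Z_j<n]+\mathbb E[(1-y_j)Z_j-(1-y_{j+1})Z_{j+1};Z_j<n].$$

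Given $Z_j$, the increment $Z_{j+1}-Z_j$ has mean $a(K-Z_j)/(K-\mu_j)$. So the conditional mean of $(1-y_j)Z_j-(1-y_{j+1})Z_{j+1}$ is affine in $Z_j$. It has expectation zero and slope in $[0,Ca/K]$. By (3) and (4), the second term of $D_j(n)$ is at least $-Ca\,\mathbb P(Z_j=n-1)$.

The first term is non-negative. If $(n,j)$ is typical, restrict it to $n-a/4\le Z_j<n$. There the conditional mean of $Z_{j+1}-n$ is at least $a/2$, so the term is at least $ca^2\,\mathbb P(Z_j=n)$.

For $C_1$ large, the first term dominates. Since the zero bid earns $\mu_0$, we obtain
$$U_0^\star=\mu_0,\qquad\Delta(\mathbf b)\ge ca^2\xi,\qquad\text{where }\xi=\sum_{j=0}^m\mathbb P_0(Z_j=n_j). \tag{12}$$

**Conditions (a) and (b).** In instance $j$, the flat bid $y_j$ earns at least $(1-y_j)(\mu_j+5\gamma)\ge\mu_0+\frac52\gamma$. This gives (a). By (2) and $y_{j+1}-y_j\le Ca/K$,
$$\sum_j(U_j-U_0)_+\le C\gamma\sum_j\sum_{i:\,b_i=y_j}\mathbb P_0(Z_j=i)+C\gamma a\xi.$$
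When $b_i=y_j$, the event $Z_j=i$ implies $x=i$, so the double sum is at most $1$. If $\Delta\le\gamma$, then $a\xi=o(1)$ by (12). Since $m\to\infty$, (b) follows.

**Condition (c).** By Lemma 2, the feedback is determined by which of the following disjoint events occurs:

- a *level* event $\{Z_j=i\}$, with $n_j\le i<n_{j-1}$;
- a *crossing* event $\{Z_j<n_j\le Z_{j+1}\}$;
- $\{Z_0=K\}$ or $\{Z_{m+1}<0\}$, whose probabilities are the same in all instances.

An event with probabilities $p_0,p_j$ contributes $p_0\log(p_0/p_j)-p_0+p_j\le(p_0-p_j)^2/p_j$ to the divergence. The likelihood ratio of the $2K$ values is at most $2^{2K}$, so events with atypical indices contribute negligibly.

A typical level event $\{Z_j=i\}$ changes probability only in instance $j$, by a relative amount $\mathcal O(\gamma(|i-\mu_j|+\gamma)/K)$. By disjointness and DKW, these events contribute in total at most
$$\frac{C\gamma^2}{K^2}\Big(\mathbb E_0\max_j(Z_j-\mu_j)^2+\gamma^2\Big)\le\frac{C\gamma^2}K.$$

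A typical crossing event has probability of order $a\,\mathbb P_0(Z_j=n_j)$. This changes only in instances $j$ and $j+1$, by $\mathcal O(\gamma\,\mathbb P_0(Z_j=n_j))$. These events contribute in total at most $C\gamma^2\xi/a$.

By (12) and $\gamma K/a^3\le1$,
$$\sum_jI_j\le\frac{C\gamma^2}K+\frac{C\gamma^2\Delta}{a^3}\le\frac{Cc_1^2K}{aT}\Big(1+\frac\Delta\gamma\Big).$$
This gives (c) for $c_1$ small. Lemma 4 yields regret $\Omega(K\sqrt{T/a})=\Omega(\min\{K^{5/7}T^{4/7},K\sqrt T\})$. ∎
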